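# When can ambiguity perceptions determine utilitarian weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that aggregate variational Bewley preferences over a finite state space and a rich domain of tastes. Besides the Pareto principle for outcomes, we require that the social ranking of acts with outcomes in a convex menu depend only on the individuals' rankings of those acts, provided nobody is indifferent over the whole menu. We characterize the resulting utilitarian weights. Everyone can receive positive weight if and only if nobody's perception function has a sharp minimum. Under the full Pareto principle, exactly one more condition is needed: a common most plausible belief. The planner can be a Subjective Expected Utility maximizer. However, the rules that attain these bounds are nonconstructive: on the full domain, every Borel measurable rule satisfying the axioms generically lets one individual dictate the ranking of outcomes. For perception functions whose minimum has finite order greater than one, we give an explicit anonymous rule.

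## 1 Introduction

The Pareto principle makes an expected utility planner a weighted utilitarian (Harsanyi, 1955), but it does not say what the weights should be. One would like to derive them from preferences without consulting opinions about infeasible outcomes.

For expected utility maximizers, this requirement leads to dictatorship (Kalai and Schmeidler, 1977; Hylland, 1980). Known ways out weaken the requirement (Dhillon and Mertens, 1999; Brandl, 2021) or let the social ranking vary with the menu (Peitler and Schlag, 2026). Brandl and Brandt (2020) keep it for convex feasible sets. They allow intransitive social preferences, on a domain where an individual's ranking of pure outcomes determines her ranking of lotteries.

Uncertainty adds a second obstacle. Nakamura (2025) studies the variational Bewley preferences of Faro (2015), which are described by a vNM function $u$ and a perception function $c$ that grades priors by implausibility. He shows that, with linearly independent vNM functions, a Paretian planner can give everyone positive weight only if some prior is most plausible for all. He also observes that the scale of $c$ is tied to the scale of $u$, and explains why this obstructs a separate treatment of tastes and perceptions.

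This paper asks whether the same tie can supply the missing weights. We assume a rich domain of tastes and the Pareto principle for outcomes. We impose independence of infeasible outcomes on every convex menu over which nobody is wholly indifferent. The answer has three parts.

First, the axioms force the planner to measure each person's utility in units of that person's perception function. Doubling $c_i$ halves the relative weight of $u_i$, and only the behavior of $c_i$ near its minimizers matters (Theorem 1). Hence an individual whose perception function has a sharp minimum, such as a Bewley individual, either dictates the ranking of outcomes or is ignored. This and Nakamura's condition are the only obstacles to respecting everyone under the full Pareto principle (Theorem 2).

Second, the possibility is nonconstructive. Generic perception functions have no sharp minimum. Yet every measurable rule satisfying the axioms has a dictator at generic profiles, even with two individuals, two states, and a common most plausible belief (Theorem 3).

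Third, an explicit rule exists when each perception function has a minimum of finite order greater than one. For nondegenerate smooth minima, it divides each vNM function by the least curvature of the perception function at the most plausible belief. If quadratic growth is relaxed by any unbounded factor, every measurable rule again has a dictator at some profile (Theorem 4).

The closest idea is Edgeworth's (1881) proposal to measure utility in just noticeable differences, developed by Ng (1975) and Argenziano and Gilboa (2019). Our individuals discriminate perfectly between outcomes, and the unit must be recoverable from arbitrarily small menus. This requirement produces both the sharp-minimum criterion and the nonconstructiveness. Mononen (2023) shows that departures from expected utility can identify utilities and weights, whereas we ask which weights a rule may choose. Fleurbaey, Suzumura, and Tadenuma (2005) study how much local information Arrovian aggregation needs in economic environments. Nonconstructive social orderings are familiar for infinite populations (Zame, 2007; Lauwers, 2010), but here the population is finite.

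Section 2 describes the model and Section 3 proves the main results. Section 4 discusses the planner's beliefs and the assumptions. Section 5 concludes.

## 2 Setup

There are a finite state space $S$ with $|S|\ge2$, individuals $N=\{1,\dots,n\}$ with $n\ge2$, and a planner $0$. Outcomes form a Euclidean space $X$ with $\dim X\ge2$, and acts are maps $S\to X$. We write $B_r$ for the closed Euclidean ball of radius $r$ about $0\in\mathbb R^S$, and $\gg$ for strict inequality in every coordinate.

Let $\mathcal C$ be the set of *perception functions*, that is, convex lower semicontinuous functions $c:\Delta(S)\to[0,\infty]$ with minimum $0$. The set of most plausible beliefs is $M(c)=c^{-1}(0)$, and $d_c(p)$ is the distance from $p$ to $M(c)$. The conjugate of $c$ is
$$c^*(v)=\max_{p\in\Delta(S)}\{p\cdot v-c(p)\}.$$
By Fenchel duality, $c\mapsto c^*$ is a bijection onto the convex nondecreasing functions $\phi:\mathbb R^S\to\mathbb R$ with $\phi(0)=0$ and $\phi(v+a\mathbf 1)=\phi(v)+a$ for all $a\in\mathbb R$. Their subgradients lie in $\Delta(S)$. Moreover, $\partial c^*(0)=M(c)$, and $(kc)^*(v)=kc^*(v/k)$ for $k>0$.

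**Definition 1 (Variational Bewley preferences).** For a nonzero linear $u:X\to\mathbb R$ and $c\in\mathcal C$, the preference $(u,c)$ has $f\succsim g$ when $p\cdot(u\circ f)+c(p)\ge p\cdot(u\circ g)$ for all $p\in\Delta(S)$. Equivalently,
$$f\succsim g\iff c^*(u\circ g-u\circ f)\le0.\tag{1}$$

The pairs $(u,c)$ and $(ku,kc)$ describe the same preference. Let $\iota_P$ equal $0$ on $P$ and $\infty$ elsewhere. Then $c=\iota_P$ gives a Bewley preference, and a singleton $P$ gives Subjective Expected Utility (SEU).

**Definition 2.** A perception function $c$ is *sharp* if $c\ge r\,d_c$ for some $r>0$, and *blunt* otherwise. We write $c\approx c'$ if $c^*$ and $c'^*$ coincide near $0$.

Sharpness is the weak sharp minimum property of Burke and Ferris (1993). Every $\iota_P$ is sharp, whereas $\|\cdot-q\|^2$ is blunt. The next lemma shows what a small set of outcomes reveals about $c$.

**Lemma 1.**

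1. *If $c\approx c'$, then $M(c)=M(c')$. If $M(c)=M(c')$ and $c=c'$ near this set, then $c\approx c'$.*
2. *If $c$ is sharp, then $kc\approx\iota_{M(c)}\approx c$ for all $k>0$. If $c$ is blunt, then $kc\approx c$ only for $k=1$.*
3. *Suppose that $(u,c)$ and $(u',c')$ agree on $Y^S$, where $Y\subseteq X$ is convex and $u$ is nonconstant on $Y$. Then there are $k>0$ and $b\in\mathbb R$ such that $u'=ku+b$ on $Y$ and $c'\approx kc$.*

*Proof.* (1) The first claim follows from $M(c)=\partial c^*(0)$. For the second, take an open neighborhood of $M(c)$ on which $c=c'$. Outside it, both functions are at least some $\eta>0$. For $\|v\|<\eta/2$, the maxima defining both conjugates are attained inside it.

(2) Let $\sigma(v)=\max_{p\in M(c)}p\cdot v$, so that $c^*\ge\sigma$. If $c\ge rd_c$ and $v\in B_r$, then
$$p\cdot v-c(p)\le\sigma(v)+(\|v\|-r)d_c(p)\le\sigma(v).$$
Thus $c\approx\iota_{M(c)}$, and the same applies to $kc$. Conversely, suppose $kc\approx c$ with $k\neq1$. We may take $k>1$. On some $B_r$ we have $c^*(v)=k^jc^*(v/k^j)$ for all $j$, and the right side tends to the directional derivative $\sigma(v)$. Hence $c(p)\ge\max_{v\in B_r}\{p\cdot v-\sigma(v)\}=rd_c(p)$.

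(3) The affine functions $u$ and $u'$ represent the same nontrivial order on $Y$, which gives $k$ and $b$. Replace $(u,c)$ by $(ku,kc)$. By (1), the sets $\{c^*\le0\}$ and $\{c'^*\le0\}$ coincide near $0$. For small $v$, the vector $v-c^*(v)\mathbf 1$ is small and belongs to the first set, so $c'^*(v)\le c^*(v)$. The reverse inequality is symmetric. ∎

**Remark 1 (Bluntness and transitivity).** If $c$ is sharp, the preference is Bewley on acts with outcomes in a short segment. If $c$ is blunt, there are arbitrarily small $v$ with $c^*(v)>2c^*(v/2)$. Then $w=v/2-c^*(v/2)\mathbf 1$ satisfies $c^*(w)=0<c^*(2w)$, so acts with utility vectors $0,w,2w$ violate transitivity. Bluntness therefore means intransitivity at arbitrarily small stakes.

A taste profile is a linear map $U=(u_1,\dots,u_n):X\to\mathbb R^n$. Throughout, the set $\mathcal U$ of admissible taste profiles satisfies the following condition.

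**Assumption 1 (Richness).** The set $\mathcal U$ is closed under permuting and positively rescaling coordinates, and:

- (R1) for each $U\in\mathcal U$, some $x$ has $Ux\gg0$;
- (R2) for linearly independent $x,y\in X$ and linearly independent $t,t'\in\mathbb R^n$, some $U\in\mathcal U$ has $Ux=t$ and $Uy=t'$.

If $\dim X\ge n$, one example is the set of all linearly independent profiles, which is Nakamura's Preference Diversity. If $\dim X\ge3$, another is the set of all profiles satisfying (R1), for any $n$.

A *domain* is a nonempty set $\mathcal D\subseteq\mathcal C$ closed under positive scalar multiplication. A *rule on $\mathcal D$* assigns a variational Bewley preference $\succsim_0$ to each preference profile represented by some $(U,\mathbf c)\in\mathcal U\times\mathcal D^n$. It sees only the preference relations, so no interpersonal comparison is given in advance. It is *anonymous* if permuting the individuals leaves $\succsim_0$ unchanged.

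For $k\in\mathbb R^n_{++}$, we read $kU$, $k\mathbf c$, and $\approx$ coordinatewise. For $a\in\Delta(N)$, put
$$(k\star a)_i=\frac{a_i/k_i}{\sum_j a_j/k_j}.$$
With $\bar k=(1,2,\dots,n)$, the equation $\bar k\star a=a$ holds only for the unit vectors $e_1,\dots,e_n$.

## 3 Results

We use three Pareto conditions. Following Danan, Gajdos, Hill, and Tallon (2016), call $f,g$ *common-taste acts* if all individuals rank the outcomes in the convex hull of $f(S)\cup g(S)$ identically.

**Standard Pareto.** Whenever $f\succsim_i g$ for every $i\in N$, we have $f\succsim_0 g$.

**Constant Pareto** and **Common-Taste Pareto** restrict this requirement to constant acts and to common-taste acts, respectively.

**Independence of Infeasible Outcomes (IIO).** Let $Y\subseteq X$ be convex. If two preference profiles agree on $Y^S$ and no individual is indifferent among all outcomes in $Y$, then the two social preferences agree on $Y^S$.

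Like the condition of Brandl and Brandt (2020), IIO concerns convex feasible sets and is weaker than independence for pairs of acts. The proviso about indifference is discussed in Section 4.2.

### 3.1 The weights

**Theorem 1.** *Let $\mathcal D$ be a domain.*

1. *If a rule on $\mathcal D$ satisfies IIO and Constant Pareto, there is a unique $\alpha:\mathcal D^n\to\Delta(N)$ such that $\sum_i\alpha_i(\mathbf c)u_i$ represents the social ranking of outcomes at every $(U,\mathbf c)$. Moreover, for all $k\in\mathbb R^n_{++}$,*
$$\mathbf c'\approx k\mathbf c\quad\Longrightarrow\quad\alpha(\mathbf c')=k\star\alpha(\mathbf c).\tag{2}$$
2. *Every $\alpha$ satisfying (2) arises from an SEU-valued rule that satisfies IIO, Constant Pareto, and Common-Taste Pareto. This rule satisfies Standard Pareto at every profile with $\bigcap_{i:\alpha_i(\mathbf c)>0}M(c_i)\ne\emptyset$.*

We say that the rule *respects everyone at $\mathbf c$* if $\alpha(\mathbf c)\gg0$. We call $i$ a *dictator at $\mathbf c$* if $\alpha(\mathbf c)=e_i$. In that case, society ranks outcomes as $i$ does, whatever the tastes. Before the proof, we record two consequences.

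**Corollary 1.** *Suppose that a rule satisfies IIO and Constant Pareto.*

1. *If $c_i$ is sharp, then $\alpha_i(\mathbf c)\in\{0,1\}$.*
2. *If the rule is anonymous and $c_i\approx\theta_ic$ for all $i$, where $c\in\mathcal D$ and $\theta_i>0$, then society ranks outcomes by $\sum_iu_i/\theta_i$.*

For the first claim, double $c_i$. Lemma 1(2) and equation (2) give $\alpha_i=\alpha_i/(2-\alpha_i)$. For the second, anonymity makes $\alpha(c,\dots,c)$ uniform, and (2) applies.

The first two steps below adapt the multi-profile argument for utilitarianism (cf. d'Aspremont and Gevers, 1977; Mongin, 1994).

*Proof of Theorem 1.* **Step 1: signs.** Fix $\mathbf c$. Constant Pareto implies
$$Ux\gg0\quad\Longrightarrow\quad u_0(x)>0,\tag{3}$$
because the nonzero linear function $u_0$ is nonnegative near $x$.

Let $T$ be the set of vectors in $\mathbb R^n$ with no zero coordinate. For $x\ne0$ and $t\in T$, (R2) gives some $U$ with $Ux=t$. All such $U$ induce the same individual preferences on $[0,x]^S$. By IIO, the sign of $u_0(x)$ is a function $\tau(x,t)$. Define the cones
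$$A=\{t\in T:\tau(x,t)\ge0\text{ for some }x\ne0\},\qquad K=A+\mathbb R^n_{++}.$$

We claim that $\tau(y,t)>0$ for all $t\in K\cap T$ and $y\ne0$. Take $t'\ll t$ and $x$ with $\tau(x,t')\ge0$. Choose $t''\in T$ with $t'\ll t''\ll t$, collinear with neither $t'$ nor $t$. Choose $z$ collinear with neither $x$ nor $y$. A profile mapping $(x,z)$ to $(t',t'')$ shows, by (3) applied to $z-x$, that $\tau(z,t'')>0$. A profile mapping $(z,y)$ to $(t'',t)$ then shows that $\tau(y,t)>0$.

**Step 2: separation.** Let $t,t'\in K$. Since $K$ is open, there are linearly independent $w,w'\in K\cap T$ with $w\ll t$, $w'\ll t'$, and $w+w'\in T$. Take a profile with $Ux=w$ and $Uy=w'$. By Step 1, $u_0(x+y)>0$. Thus $w+w'\in A$ and $t+t'\in K$, so $K$ is convex.

By (3), $0\notin K$ and $\mathbb R^n_{++}\subseteq A$. Separating $K$ from $0$ gives $\alpha\in\Delta(N)$ with $\alpha\cdot t\ge0$ on $\overline K\supseteq A$.

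For any $U\in\mathcal U$, the set $\{x:Ux\in T\}$ is dense. Hence $u_0(x)>0$ implies $\alpha\cdot Ux\ge0$. It follows that $\alpha\cdot U$ is a nonnegative multiple of $u_0$, and (R1) makes the multiple positive. In particular, $\tau(x,t)$ is the sign of $\alpha\cdot t$, which gives uniqueness.

**Step 3: changing perceptions.** Let $\mathbf c'\approx k\mathbf c$. The pairs $(U,\mathbf c)$ and $(kU,k\mathbf c)$ represent the same profile. By (1), this profile agrees with $(kU,\mathbf c')$ on $[0,x]^S$ whenever $Ux$ is small. By IIO, $\sum_i\alpha_i(\mathbf c)t_i$ and $\sum_i\alpha_i(\mathbf c')k_it_i$ have the same sign for all small $t\in T$. These two linear forms are therefore positive multiples of each other, which is (2).

**Step 4: the converse.** Given $\alpha$, put $u_0=\alpha(\mathbf c)\cdot U$ and
$$I(\mathbf c)=\bigcap_{i:\alpha_i(\mathbf c)>0}M(c_i),\qquad H(\mathbf c)=\operatorname{conv}\bigcup_{i\in N}M(c_i).$$
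By (R1), $u_0\neq0$. Let the planner's prior be the point of least norm in $I(\mathbf c)$ if that set is nonempty, and in $H(\mathbf c)$ otherwise.

Suppose that $(U,\mathbf c)$, $(U',\mathbf c')$, and $Y$ satisfy the hypothesis of IIO. Lemma 1(3) gives $u_i'=k_iu_i+b_i$ on $Y$ and $\mathbf c'\approx k\mathbf c$. By (2), $u_0'$ is a positive affine transformation of $u_0$ on $Y$. The sets $I$ and $H$ are unchanged, and so is the prior. This proves IIO. The case $Y=X$ shows that the rule does not depend on the representation.

Constant Pareto is immediate. If $f\succsim_ig$, then $p\cdot(u_i\circ f-u_i\circ g)\ge0$ for all $p\in M(c_i)$. Unanimity therefore gives
$$p\cdot(u_0\circ f-u_0\circ g)\ge0\tag{4}$$
for all $p\in I(\mathbf c)$. For common-taste acts, the vectors $u_i\circ f-u_i\circ g$ are positive multiples of one vector, so (4) holds for all $p\in H(\mathbf c)$. This proves the remaining Pareto claims. ∎

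We can now say exactly when everyone can be respected.

**Theorem 2.** *Let $\mathbf c\in\mathcal C^n$.*

1. *Some rule on $\mathcal C$ satisfying IIO and Constant Pareto respects everyone at $\mathbf c$ if and only if every $c_i$ is blunt.*
2. *Some rule on $\mathcal C$ satisfying IIO and Standard Pareto respects everyone at $\mathbf c$ if and only if every $c_i$ is blunt and $\bigcap_iM(c_i)\ne\emptyset$.*

*In each case, a single SEU-valued rule works at all such $\mathbf c$, is anonymous at them, and satisfies Common-Taste Pareto.*

*Proof.* Bluntness is necessary by Corollary 1. Under Preference Diversity, the necessity of a common most plausible belief is Corollary 1 of Nakamura (2025). For general $\mathcal U$, it follows from Proposition 1 below, whose proof does not use the present theorem.

For sufficiency, call blunt functions $c,c'$ *similar* if $c'\approx kc$ for some $k>0$. Use the axiom of choice to select a representative $\bar c$ of each similarity class. By Lemma 1(2), each $c$ in that class has a unique $\kappa(c)>0$ with $c\approx\kappa(c)\bar c$. Therefore
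$$c'\approx kc\quad\Longrightarrow\quad\kappa(c')=k\kappa(c).\tag{5}$$
Let $E$ be the set of $\mathbf c$ satisfying the stated condition. By Lemma 1, $E$ is invariant under $\approx$ and rescaling. Let $\alpha_i(\mathbf c)$ be proportional to $1/\kappa(c_i)$ on $E$, and let $\alpha(\mathbf c)=e_1$ elsewhere. Then (2) holds and Theorem 1(2) applies. In case 2, $I(\mathbf c)$ is always nonempty. ∎

### 3.2 The possibility is nonconstructive

Give $\mathcal C$ the topology of pointwise convergence of conjugates. Conjugates are 1-Lipschitz, so this is also locally uniform convergence, and $\mathcal C$ is compact and metrizable. The same holds for
$$\mathcal C_q=\{c\in\mathcal C:c(q)=0\},\qquad q\in\Delta(S).$$
On $\mathcal C_q$, Nakamura's condition is always met. Recall that a set is *comeager* if it contains a countable intersection of dense open sets.

A rule on $\mathcal D$ is *measurable* if, for each $U$ and $x$, the set of $\mathbf c$ at which $x\succsim_00$ is Borel in $\mathcal D^n$. Under IIO and Constant Pareto, this is equivalent to $\alpha$ being Borel, as one sees by taking $Ux=e_i-a\mathbf 1$.

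**Theorem 3.** *Let $\mathcal D$ be $\mathcal C$ or $\mathcal C_q$. The profiles in which every $c_i$ is blunt form a comeager subset of $\mathcal D^n$. Nevertheless, every measurable rule on $\mathcal D$ satisfying IIO and Constant Pareto has a dictator at a comeager set of profiles. On $\mathcal C_q$, one and the same individual is the dictator on a comeager set.*

The main step is to make two profiles generic while keeping their conjugates equal near $0$.

**Lemma 2.** *Let $\mathcal D$ be $\mathcal C$ or $\mathcal C_q$. Let $O,O'\subseteq\mathcal D^n$ be open and $G,G'\subseteq\mathcal D^n$ be comeager. If $\mathbf c\approx\mathbf c'$ for some pair in $O\times O'$, then the same holds for some pair in $(O\cap G)\times(O'\cap G')$.*

*Proof.* Identify perception functions with their conjugates.

**Gluing.** Let $0<\rho<R$, let $\phi_j,\psi\in\mathcal D$, and suppose that $\varepsilon_j=\max_{B_R}|\phi_j-\psi|\to0$. We construct $\psi_j\in\mathcal D$ such that $\psi_j=\phi_j$ on $B_\rho$ and $\psi_j\to\psi$ everywhere. Put
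$$\psi_j(v)=\max\Big\{\psi(v)-\varepsilon_j,\ \sup_{w\in B_\rho,\ p\in\partial\phi_j(w)}\big[\phi_j(w)+p\cdot(v-w)\big]\Big\}.$$
This is a finite-valued supremum of affine functions with slopes in $\Delta(S)$, and it equals $\phi_j$ on $B_\rho$. Hence $\psi_j\in\mathcal D$.

Fix $v$ and let $\lambda=(R-\rho)/(R+\|v\|)$. For $w\in B_\rho$, the point $z=w+\lambda(v-w)$ lies in $B_R$. Thus, for $p\in\partial\phi_j(w)$,
$$\lambda\,p\cdot(v-w)\le\phi_j(z)-\phi_j(w)\le\psi(z)-\psi(w)+2\varepsilon_j\le\lambda\big(\psi(v)-\psi(w)\big)+2\varepsilon_j.$$
It follows that $-\varepsilon_j\le\psi_j(v)-\psi(v)\le\varepsilon_j+2\varepsilon_j/\lambda$, as required.

**Iteration.** Fix $r>0$ such that the given pair agrees on a ball of radius greater than $r$. Call open sets $V,V'\subseteq\mathcal D^n$ *linked* if some $\boldsymbol\phi\in V$ and $\boldsymbol\psi\in V'$ agree on $B_R$ for some $R>r$.

If $V,V'$ are linked and $W$ is dense and open, then $V\cap W$ and $V'$ are linked. Indeed, take $\boldsymbol\phi_j\in V\cap W$ converging to $\boldsymbol\phi$, and glue coordinatewise with $\rho\in(r,R)$. For large $j$, the profile $\boldsymbol\psi_j$ lies in $V'$ and agrees with $\boldsymbol\phi_j$ on $B_\rho$. The same argument applies with the two sides exchanged.

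Take dense open sets with $\bigcap_jW_j\subseteq G$ and $\bigcap_jW_j'\subseteq G'$. Start from $(V_0,V_0')=(O,O')$. Applying the last paragraph on both sides and shrinking around the witnesses, we obtain linked sets of diameter at most $1/j$ with
$$\overline{V_j}\subseteq V_{j-1}\cap W_j,\qquad\overline{V_j'}\subseteq V_{j-1}'\cap W_j'.$$
Their witnesses converge to points of $O\cap G$ and $O'\cap G'$, and these limits agree on $B_r$. ∎

*Proof of Theorem 3.* For $c\in\mathcal D$, choose $q\in M(c)$, using the given $q$ if $\mathcal D=\mathcal C_q$.

**Blunt functions are generic.** By Lemma 1(2), the sharp functions form the union of the closed sets
$$F_j=\{c:c^*(v)=2c^*(v/2)\text{ for all }v\in B_{1/j}\}.$$
Every conjugate satisfies $c^*(v)\ge2c^*(v/2)$. For the blunt function $\hat c=\|\cdot-q\|^2$, the inequality is strict at points arbitrarily near $0$. The same is then true of $(1-\varepsilon)c^*+\varepsilon\hat c^*$, which is the conjugate of a member of $\mathcal D$. Each $F_j$ is therefore nowhere dense.

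**Sharp functions are dense.** The function $c+\varepsilon\|\cdot-q\|$ is sharp, has $q$ as its only minimizer, and tends to $c$ as $\varepsilon\to0$.

**Dictatorship.** A function with the Baire property from a Polish space to $\Delta(N)$ is continuous when restricted to some comeager set (Kechris, 1995, Theorem 8.38). Borel functions have this property. Let $G$ be such a set for $\alpha$, and let $\mathbf c\in G$.

Every open neighborhood $O$ of $\mathbf c$ contains a profile $\tilde{\mathbf c}$ of sharp functions, and $\tilde{\mathbf c}\approx\bar k\tilde{\mathbf c}$. Multiplication by $\bar k$ is a homeomorphism of $\mathcal D^n$. Lemma 2, with $O'=\bar kO$ and $G'=\bar kG$, gives $\mathbf c',\mathbf c''\in O\cap G$ such that $\mathbf c'\approx\bar k\mathbf c''$. By (2), $\alpha(\mathbf c')=\bar k\star\alpha(\mathbf c'')$. Shrinking $O$ gives $\alpha(\mathbf c)=\bar k\star\alpha(\mathbf c)$, so there is a dictator at $\mathbf c$.

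If $\mathcal D=\mathcal C_q$, every nonempty open set contains a profile equivalent under $\approx$ to $(\iota_{\{q\}},\dots,\iota_{\{q\}})$. By Lemma 2, any two such open sets contain points of $G$ with equal weights. By continuity, $\alpha$ is constant on $G$. ∎

**Remark 2 (The axiom of choice).** This argument needs only dependent choice (DC) and the Baire property of $\alpha$. If ZF is consistent, so is ZF + DC + "every set of reals has the Baire property" (Shelah, 1984). Hence the existence of the single rules in Theorem 2 cannot be proved in ZF + DC, even for two individuals and two states.

### 3.3 An explicit rule

For $m>1$, define
$$\kappa_m(c)=\liminf_{d_c(p)\to0,\ p\notin M(c)}\frac{c(p)}{d_c(p)^m},$$
with value $\infty$ if $M(c)=\Delta(S)$. We say that $c$ has *finite order* if $0<\kappa_m(c)<\infty$ for some $m>1$. This $m$ is unique, and we now write $\kappa(c)=\kappa_m(c)$.

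For example, suppose $c$ is $C^2$ near an interior minimizer and has positive definite Hessian along the simplex there. Then $m=2$, and $\kappa(c)$ is half the least eigenvalue. This covers multiples of relative entropy with a full-support reference prior.

To test how far the order condition can be relaxed, fix $q\in\Delta(S)$ and a nonincreasing $\ell:(0,2]\to[1,\infty)$. Let $\mathcal D_\ell$ consist of all $c\in\mathcal C$ for which some $b>0$ satisfies
$$\frac1{b\,\ell(\|p-q\|)}\le\frac{c(p)}{\|p-q\|^2}\le b\,\ell(\|p-q\|)\qquad\text{for all }p\ne q.$$
All its members have $q$ as their only most plausible belief. They are all blunt if $t\ell(t)\to0$ as $t\to0$.

**Theorem 4.**

1. *On the domain of finite-order perception functions, there is a measurable, anonymous, SEU-valued rule with*
$$u_0=\sum_{i\in N}\frac{u_i}{\kappa(c_i)}$$
*that satisfies IIO, Constant Pareto, and Common-Taste Pareto. It satisfies Standard Pareto whenever $\bigcap_iM(c_i)\neq\emptyset$.*
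2. *There is a measurable rule on $\mathcal D_\ell$ that satisfies IIO and Constant Pareto and never has a dictator if and only if $\ell$ is bounded.*

*Proof.* (1) By the construction in Theorem 1(2), it suffices to show that $\kappa$ satisfies (5) and is Borel. For $r>0$, Fenchel duality gives
$$c^{[r]}(p):=\min_{p'\in\Delta(S)}\{c(p')+r\|p-p'\|\}=\max_{v\in B_r}\{p\cdot v-c^*(v)\}.$$

We claim that replacing the numerator $c$ by $c^{[r]}$ does not change $\kappa_m(c)$. One inequality follows from $c^{[r]}\le c$. For the other, suppose that $0<d_c(p_j)\to0$ and $c^{[r]}(p_j)/d_c(p_j)^m\to L<\infty$. Let $p_j'$ attain the minimum. Since $m>1$,
$$\|p_j-p_j'\|\le c^{[r]}(p_j)/r=o(d_c(p_j)).$$
Thus $d_c(p_j')/d_c(p_j)\to1$. Since $c(p_j')\le c^{[r]}(p_j)$, we obtain $\kappa_m(c)\le L$.

Both $c^{[r]}$ and $M(c)$ depend only on $c^*|_{B_r}$. Hence $\kappa_m$ is invariant under $\approx$. It is also homogeneous of degree one, which proves (5).

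For fixed $p$, the map $c\mapsto c^{[1]}(p)$ is continuous. The map $c\mapsto d_c(p)$ is lower semicontinuous because $M$ has a closed graph. Both expressions are continuous in $p$, so the liminf can be computed over rational $p$. Thus $(c,m)\mapsto\kappa_m(c)$ is Borel. The order of $c$ is $\inf\{m\in\mathbb Q:m>1,\ \kappa_m(c)=\infty\}$, so $\kappa$ is Borel.

(2) If $\ell$ is bounded, every member of $\mathcal D_\ell$ has order two, and part 1 applies. Suppose that $\ell$ is unbounded. Put $r_1=2$, and for $j\ge2$ choose $r_j>0$ with
$$r_j\le\tfrac12e^{-j^2}r_{j-1},\qquad\ell(r_j)\ge e^{(j+1)^2}.$$
Let $\Omega=\{\xi\in\mathbb R^{\mathbb N}:\sup_j(|\xi_j|-j^2)<\infty\}$. For $\xi\in\Omega$, let $g_\xi=e^{\xi_j}$ on $(r_{j+1},r_j]$, and define
$$h_\xi(t)=\int_0^t(t-z)g_\xi(z)\,dz,\qquad c_\xi(p)=h_\xi(\|p-q\|).$$

Choose $b$ with $e^{|\xi_j|}\le be^{j^2}$ for all $j$. For $t\in(r_{j+1},r_j]$, we have $\sum_{l\ge j+2}e^{l^2}r_l\le r_{j+1}<t$ and $[t/2,t]\subseteq(r_{j+2},r_j]$. Therefore
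$$\frac{t^2}{8b\,e^{(j+1)^2}}\le h_\xi(t)\le3b\,e^{(j+1)^2}t^2.$$
Also, $e^{(j+1)^2}\le e^4\ell(t)$, and $h_\xi$ is convex and increasing. Hence $c_\xi\in\mathcal D_\ell$. The map $\xi\mapsto c_\xi$ is Borel, since $c_\xi(p)$ is Borel in $\xi$ and continuous in $p$.

Draw independent normal variables $\xi^i_j$ with mean $0$ and variance $j^2$, for $i\in N$ and $j\geq1$. By Borel–Cantelli, each $\xi^i$ lies in $\Omega$ almost surely. Changing finitely many coordinates leaves each $c_{\xi^i}$ unchanged near $q$. By Lemma 1(1) and (2), it leaves the weights unchanged. Kolmogorov's zero–one law now shows that $\alpha(c_{\xi^1},\dots,c_{\xi^n})$ almost surely equals a constant $a$.

Adding $\log i$ to every coordinate of $\xi^i$ multiplies $c_{\xi^i}$ by $i$. By Kakutani's (1948) theorem, shifting independent normal variables of variances $s_j^2$ by amounts $\mu_j$ preserves null sets when $\sum_j\mu_j^2/s_j^2<\infty$. This condition holds here, so the shifted profile also has weights $a$ almost surely. By (2), $a=\bar k\star a$. Thus there is almost surely a dictator. ∎

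## 4 Discussion

### 4.1 The planner's perception function

For a single profile with linearly independent tastes, Nakamura (2025) derives $c_0\ge\max_i\alpha_ic_i$ from Standard Pareto. Under IIO the restriction is much stronger, and it becomes an equivalence. Write $\operatorname{dom}c_0=\{p:c_0(p)<\infty\}$.

**Proposition 1.** *Suppose that a rule on $\mathcal C$ satisfies IIO and Constant Pareto and has no dictator at $\mathbf c$. Then there is $c_0\in\mathcal C$ such that the social preference is $(\alpha(\mathbf c)\cdot U,c_0)$ at every $(U,\mathbf c')$ with $\mathbf c'\approx\mathbf c$. Moreover:*

1. *Standard Pareto holds at all these profiles if and only if $\operatorname{dom}c_0\subseteq\bigcap_{i:\alpha_i(\mathbf c)>0}M(c_i)$.*
2. *Common-Taste Pareto holds at all these profiles if and only if $\operatorname{dom}c_0\subseteq\operatorname{conv}\bigcup_iM(c_i)$.*

*Proof.* Let $a=\alpha(\mathbf c)$. At each of these profiles, write the social preference as $(a\cdot U,\gamma)$. The set $\{\gamma^*\le0\}$ determines $\gamma$, because $\gamma^*(v)=\min\{z:\gamma^*(v-z\mathbf 1)\le0\}$. Suppose that two such profiles have $Ux=U'x=t\gg0$ and agree on $[0,x]^S$. By IIO and (1), their sets $\{\gamma^*\le0\}$ agree on the cube $[-a\cdot t,a\cdot t]^S$.

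First hold perceptions fixed. Scaling up $x$ shows that $\gamma$ is the same at $U$ and $U'$ whenever $Ux=U'x\gg0$. Any two taste profiles are joined by three such steps. Indeed, take $Ux\gg0$ and $U'y\gg0$. Choose $z$ collinear with neither $x$ nor $y$, and $t\gg0$ collinear with neither $Ux$ nor $U'y$. Then (R2) gives intermediate profiles mapping $(x,z)$ to $(Ux,t)$ and $(z,y)$ to $(t,U'y)$.

Next replace one $c_i$ by $c_i'\approx c_i$. Since there is no dictator, some $j\ne i$ has $a_j>0$. Take $Ux=t\gg0$ with $t_i$ small and $t_j$ arbitrarily large. The profiles agree on $[0,x]^S$, and the cubes exhaust $\mathbb R^S$. Thus $\gamma$ is unchanged. Repeating this for each individual proves the first claim.

The "if" parts follow from (4). For the "only if" parts, suppose that some $p\in\operatorname{dom}c_0$ lies outside $P$. Here $P=M(c_i)$ for some $i$ with $a_i>0$ in case 1, and $P=H(\mathbf c)$ in case 2. Choose $v$ with
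$$p\cdot v<0<\min_{p'\in P}p'\cdot v.$$
Set the perception function of $i$ (in case 2, of everyone) to $\infty$ on $\{p':p'\cdot v<0\}$. By Lemma 1(1), the new profile $\mathbf c'$ satisfies $\mathbf c'\approx\mathbf c$.

Choose $Ux=e_i$ (in case 2, $Ux=\mathbf 1$), and let $f(s)=Lv_sx$ with $L>0$. Everyone weakly prefers $f$ to the constant act $0$, and in case 2 these are common-taste acts. For large $L$, however, $L(a\cdot Ux)(p\cdot v)+c_0(p)<0$, so $f\not\succsim_00$. ∎

Part 2 is the counterpart of the convex-hull condition that Danan et al. (2016) obtain for Bewley preferences. Nakamura leaves open whether such a possibility result holds for variational Bewley preferences. Under IIO it does, with the most plausible beliefs serving as the sets of priors.

### 4.2 Menus over which someone is indifferent

An individual who is indifferent among all outcomes in $Y$ reveals nothing about her beliefs on $Y^S$, which is why IIO exempts such menus. Call the axiom without this exemption *Unrestricted IIO*. The exemption is needed on the full domain, but not when perceptions are blunt and share a given most plausible belief.

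**Proposition 2.**

1. *If a rule on $\mathcal C$ satisfies Unrestricted IIO and Constant Pareto, one individual is a dictator at every profile.*
2. *On the blunt members of $\mathcal C_q$, some anonymous SEU-valued rule satisfies Unrestricted IIO and Standard Pareto and always respects everyone. On the finite-order members, it can be chosen measurable.*

*Proof.* (1) Take $Ux=e_j$ and $Y=[0,x]$. Everyone except $j$ is indifferent on $Y^S$, so whether $\alpha_j(\mathbf c)>0$ depends only on $c_j$. At a profile of sharp functions, some $i$ is a dictator by Corollary 1. Keep $c_i$ fixed and vary the other functions. Then $\alpha_i$ stays positive and hence equals $1$. Thus each $j\ne i$ has weight zero whatever $c_j$ is.

(2) Use the prior $q$ and $u_0=\sum_iu_i/\kappa(c_i)$, with $\kappa$ from Theorem 2 or Theorem 4. Suppose that two profiles agree on $Y^S$. Each summand is either constant on $Y$ at both profiles or, by Lemma 1(3) and (5), changes on $Y$ only by a constant. This gives Unrestricted IIO, and (4) gives Standard Pareto. ∎

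### 4.3 Complete and transitive individuals

The determination of weights does not depend on individual intransitivity. Suppose instead that $(u,c)$ describes the variational preference of Maccheroni, Marinacci, and Rustichini (2006), represented by $V(f)=-c^*(-u\circ f)$.

Again $(u,c)$ and $(ku,kc)$ give the same preference, and the preference on $[0,x]^S$ depends only on $u(x)$ and on $c^*$ over $[-|u(x)|,|u(x)|]^S$. Lemma 1(3) also holds. Indeed, each act in $Y^S$ has a certainty equivalent in $Y$. After rescaling, the two conjugates therefore agree on $-u(Y)^S$, and by translation they agree near $0$.

These are the only properties of individual preferences over nonconstant acts that our arguments about IIO use. Hence Theorems 1, 2(1), 3, and 4 remain true for such individuals, once the claims about Standard and Common-Taste Pareto are removed.

## 5 Concluding Remarks

The common scale of $u$ and $c$ provides an interpersonal unit of utility. Under IIO and Constant Pareto, a planner who respects everyone must use such a unit. Small menus reveal one exactly when the perception function is blunt, although extracting it measurably requires further regularity.

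We do not claim that this unit is ethically compelling. Holding $u_i$ fixed, an individual who scales up her penalties on less plausible priors receives less weight, and the axioms leave no choice about this. We also leave open a full description of the domains on which a measurable rule can respect everyone. Theorem 4 settles the question for finite-order perception functions and for the classes $\mathcal D_\ell$.

## References

Argenziano, R., and I. Gilboa (2019). Perception-theoretic foundations of weighted utilitarianism. *Economic Journal* 129, 1511–1528.

Brandl, F. (2021). Belief-averaging and relative utilitarianism. *Journal of Economic Theory* 198.

Brandl, F., and F. Brandt (2020). Arrovian aggregation of convex preferences. *Econometrica* 88, 799–844.

Burke, J. V., and M. C. Ferris (1993). Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization* 31, 1340–1359.

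Danan, E., T. Gajdos, B. Hill, and J.-M. Tallon (2016). Robust social decisions. *American Economic Review* 106, 2407–2425.

d'Aspremont, C., and L. Gevers (1977). Equity and the informational basis of collective choice. *Review of Economic Studies* 44, 199–209.

Dhillon, A., and J.-F. Mertens (1999). Relative utilitarianism. *Econometrica* 67, 471–498.

Edgeworth, F. Y. (1881). *Mathematical Psychics*. Kegan Paul.

Faro, J. H. (2015). Variational Bewley preferences. *Journal of Economic Theory* 157, 699–729.

Fleurbaey, M., K. Suzumura, and K. Tadenuma (2005). Arrovian aggregation in economic environments: How much should we know about indifference surfaces? *Journal of Economic Theory* 124, 22–44.

Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy* 63, 309–321.

Hylland, A. (1980). Aggregation procedure for cardinal preferences: A comment. *Econometrica* 48, 539–542.

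Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics* 49, 214–224.

Kalai, E., and D. Schmeidler (1977). Aggregation procedure for cardinal preferences: A formulation and proof of Samuelson's impossibility conjecture. *Econometrica* 45, 1431–1438.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lauwers, L. (2010). Ordering infinite utility streams comes at the cost of a non-Ramsey set. *Journal of Mathematical Economics* 46, 32–37.

Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. *Econometrica* 74, 1447–1498.

Mongin, P. (1994). Harsanyi's aggregation theorem: Multi-profile version and unsettled questions. *Social Choice and Welfare* 11, 331–354.

Mononen, L. (2023). Observable interpersonal utility comparisons. Preprint, Bielefeld University.

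Nakamura, K. (2025). When is it (im)possible to respect all individuals' preferences under uncertainty? arXiv:2508.12542.

Ng, Y.-K. (1975). Bentham or Bergson? Finite sensibility, utility functions and social welfare functions. *Review of Economic Studies* 42, 545–569.

Peitler, P., and K. H. Schlag (2026). Putting context into preference aggregation. arXiv:2609.19888.

Shelah, S. (1984). Can you take Solovay's inaccessible away? *Israel Journal of Mathematics* 48, 1–47.

Zame, W. R. (2007). Can intergenerational equity be operationalized? *Theoretical Economics* 2, 187–202.
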